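# A SHARP QUANTUM-MEMORY THRESHOLD FOR SPARSE GRADIENT ESTIMATION IN VARIATIONAL QUANTUM CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse gradients suggest that the measurement cost of a variational quantum circuit could follow the number of important parameters instead of the total number. We determine how much quantum memory this requires when the input is an unknown quantum state. Consider an $n$-qubit circuit with $d$ parameters and gradient energy at most $k\varepsilon^2$, and the task of finding the gradient coordinates of magnitude at least $\varepsilon$. We prove a sharp threshold at

$$q_\star=\frac{n\ln(d/k)}{\kappa(\varepsilon)}\ \text{ qubits},\qquad \kappa(\varepsilon)=\tfrac{1+\varepsilon}{2}\ln(1+\varepsilon)+\tfrac{1-\varepsilon}{2}\ln(1-\varepsilon).$$

For every $\gamma>0$, a memory of $(1+\gamma)q_\star$ qubits lets an efficient algorithm succeed with $O(k\log(2k)\log(d)/\varepsilon^2)$ input copies. With $(1-\gamma)q_\star$ qubits, the number of copies exceeds any prescribed polynomial in $n$. This holds once $d$ is at least a large enough polynomial in $n$, for $k\le n$ and $\varepsilon^{-2}\log d\ll n^{1/3}$. The lower bound allows unlimited classical memory, computation and coherence time. It also applies to deciding whether the gradient vanishes, and to lowering the loss by any method.

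## 1 INTRODUCTION

The parameter-shift rule (PSR) spends separate measurements on each parameter of a variational quantum circuit (VQC). For unknown quantum inputs, Abbas et al. (2023) showed that no method without quantum memory attains backpropagation scaling in general. SGIQ (Anonymous, 2026) seeks savings from structure. When the gradient energy is concentrated, it screens for the important coordinates with simultaneous perturbations and applies PSR only to those. Its cost therefore depends on how cheaply the screening can be done.

This leads to our question: *how many qubits must a learner keep before gradient sparsity removes the polynomial dependence on the number of parameters?*

One sufficient strategy is to store enough whole copies that a large coordinate stands out against all false positives. A learner could hope to do much better. It might compress copies jointly, keep only promising ones, or accumulate weak signals coherently over a long stream. We prove that in the worst case these strategies do not save even one percent of the memory, when $d$ is large relative to $n$.

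Earlier memory lower bounds mainly concern estimating many observables, known as shadow tomography (Aaronson, 2018). Chen et al. (2021a) and Chen, Gong & Ye (2024) prove trade-offs for Pauli observables with a memory smaller than one copy. Tao & Shen (2026) and arXiv:2612.50492 develop further bounds for persistent memory. Chen et al. (2021b) treat protocols that measure separate batches of copies, and they ask for a hierarchy in the number of qubits instead. Recently, arXiv:2612.32995 proved logarithmic lower bounds on the batch size, and arXiv:2612.48722 gave an exponential memory hierarchy. Batch bounds do not cover learners that compress or gradually overwrite their memory. To our knowledge, the leading constant of the memory requirement was not known for sparse gradient estimation or for the corresponding search among observables.

Our contributions are threefold. First, we prove that a memory slightly too small for $m$ registers effectively forgets one of them, even when all measurement bases come from one short key (Proposition 1). Second, we derive from this a lower bound for gradient estimation and training (Theorem 2), our main result. Third, we match it with a gate-efficient estimator (Theorem 1), which gives the sharp threshold (Corollary 1).

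## 2 PRELIMINARIES

Let $U(\boldsymbol\theta)$ be an $n$-qubit circuit in which each of the $d$ parameters enters one rotation $e^{-i\theta_jP_j/2}$ about a Pauli string $P_j$. For a Pauli observable $O$ and an unknown input $\rho$, the loss is $E(\boldsymbol\theta)=\operatorname{Tr}[OU\rho U^\dagger]$ and its gradient is $\boldsymbol g=\nabla E(\boldsymbol\theta)$. For matrices, $\|\cdot\|_p$ is the Schatten norm. A contraction has operator norm at most one. We use

$$\kappa(\varepsilon)=\sum_{i\ge1}\frac{\varepsilon^{2i}}{2i(2i-1)},\qquad \frac{\varepsilon^2}{2}\le\kappa(\varepsilon)\le\varepsilon^2\qquad(0<\varepsilon\le1),\tag{1}$$

and write $\kappa$ for $\kappa(\varepsilon)$.

**Learners.** A *$q$-qubit learner* knows the circuit and receives copies of $\rho$ one at a time. On each arrival it applies an arbitrary finite-outcome instrument to its memory and the new copy. It appends the outcome to a classical record and keeps at most $q$ qubits. The instruments and the final answer may depend on the whole record. The record, and the workspace used within a step, are unlimited. PSR and SGIQ are $0$-qubit learners.

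**Two standard inequalities.**

- *Quantum union bound* (Gao, 2015). If projectors $\Pi_i$ have expectations at least $1-e_i$ in a state, then measuring them in sequence gives every outcome $\Pi_i$ with probability at least $1-4\sum_ie_i$.
- *Limited independence* (Bellare & Rompel, 1994). If $w\ge4$ is even and $X$ is a sum of $w$-wise independent $[0,1]$-valued variables, then
$$\Pr[|X-\mathbb EX|\ge t]\le8\big((w\,\mathbb EX+w^2)/t^2\big)^{w/2}.\tag{2}$$

## 3 GRADIENT-ENERGY SPARSITY AND QUANTUM MEMORY

### 3.1 Gradient screening

**Definition 1 (Screening).** *Let $k\in[d]$ and $\varepsilon\in(0,1]$, and suppose $\|\boldsymbol g\|_2^2\le k\varepsilon^2$. A learner solves $(k,\varepsilon)$-screening if, with probability at least $0.99$, it outputs a set $\mathcal S$ with*
$$\{j:|g_j|\ge\varepsilon\}\subseteq\mathcal S\subseteq\{j:|g_j|>\varepsilon/2\}.$$

This formalizes the selection step of SGIQ. Suppose that $k_0$ coordinates carry a fraction $\varrho$ of the energy. Screening at $\varepsilon=\xi\|\boldsymbol g\|_2/\sqrt{k_0}$ returns at most $4k_0/\xi^2$ coordinates, and they carry a fraction at least $\varrho-\xi^2$.

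### 3.2 Conditions under which a memory forgets

**One register.** Let $D=2^\nu$ and $0<\eta\le1/4$. A family $(Q_u)_{u\in\{0,1\}^\ell}$ of nonidentity $\nu$-qubit Pauli strings is *$\eta$-mixing* if $\|\mathbb E_uQ_uXQ_u\|_2\le\eta\|X\|_2$ for every traceless $X$ (cf. Ambainis & Smith, 2004).

**Lemma 1 (Few large eigenvalues).** *Let $(Q_u)$ be $\eta$-mixing and let $\Omega_u$ be Hermitian contractions on $\mathbb C^K$. Then $\mathbb E_u\,\Omega_u\otimes Q_u$ has at most $K/(\eta D)$ eigenvalues of absolute value greater than $2\sqrt\eta$.*

The proof (Appendix A.1) uses a square-root measurement estimate of the kind used by König & Terhal (2008).

**Many registers and a short key.** Let $T$ index $m$ registers $\mathcal A_a=\mathbb C^D$, and write $\mathcal A_S=\bigotimes_{a\in S}\mathcal A_a$. Let $G\in\{0,1\}^s$ be a uniform key. Register $a$ reads an ordered set $I_a$ of $\ell$ key positions and is measured with $h_a^G=Q_{G[I_a]}$. Assume $|I_a\cap I_{a'}|\le\ell'$ for $a\ne a'$. For $z\in\{\pm1\}^T$ and $S\subseteq T$, put

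$$E^G_{z,S}=\bigotimes_{a\in S}\frac{I+z_ah_a^G}{2}\ \otimes\bigotimes_{a\in T\setminus S}\frac I2 .$$

This measurement reads the registers in $S$ and replaces the other outcomes by fair coins.

**Proposition 1 (Forgetting).** *Let $\Gamma=\eta^{-1}2^{\,2s+m+1+2m2^{\ell'}}$ and $\delta=3m\eta^{1/4}$. Let $\mathcal M$ have dimension $K<(D/\Gamma^2)^m$. For every state $\omega$ on $\mathcal M\otimes\mathcal A_T$ there are positive semidefinite operators $\omega_S$ on $\mathcal M\otimes\mathcal A_T$, indexed by the proper subsets $S\subsetneq T$ and of total trace one, such that*

$$\mathbb E_G\sum_z\Big\|\operatorname{Tr}_{\mathcal A}[\omega E^G_{z,T}]-\sum_{S\subsetneq T}\operatorname{Tr}_{\mathcal A}[\omega_SE^G_{z,S}]\Big\|_1\le\delta .\tag{3}$$

Two features give the sharp constant. The operators $\omega_S$ are positive and independent of the key, so the proposition can be applied after every arrival with only additive error. The key may also be much shorter than the $m$ output bits.

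The proof is in Appendices A.2–A.3. The use of small overlaps comes from Nisan & Wigderson (1994) and from Trevisan's extractor (Trevisan, 2001; De et al., 2012). The resolvent expansion is modeled on the connected equations of many-body scattering (Weinberg, 1964).

### 3.3 From forgetting to loss gradients

Let $d_0$ be the largest power of two not exceeding $d/k$. Index the hypotheses by $j\in\mathbb F_{d_0}$, viewed as bit strings through an $\mathbb F_2$-basis. The key $G(j)$ is the first $s$ bits of $j$.

An input consists of one ancilla, a classical label $(y,\tau)$ and a $\nu$-qubit payload. Here $y$ is a polynomial over $\mathbb F_{d_0}$ of degree less than $w$, and $\tau$ specifies a set $I_\tau$ of key positions. Let $\chi_j(y)=\pm1$ according to the first bit of $y(j)$. Define

$$H_j=\sum_{y,\tau}\chi_j(y)\,|y,\tau\rangle\langle y,\tau|\otimes Q_{G(j)[I_\tau]}^{\mathsf T},$$

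$$\rho_j=|0\rangle\langle0|\otimes\frac{I+\varepsilon H_j}{2^{n-1}},\qquad\rho_\varnothing=|0\rangle\langle0|\otimes\frac{I}{2^{n-1}}.\tag{4}$$

We embed these observables in a gradient as in Abbas et al. (2023). For each $j$, the circuit has $k$ rotations generated by $Y\otimes H_j$, each with its own parameter. The readout $O$ is $X$ on the ancilla. Any remaining parameters enter final $X$ rotations of the ancilla and have no effect.

The signs $\chi_j$ hide the signal from any set of copies noticeably smaller than $\ln(d_0/2^s)/\kappa$. Proposition 1 then prevents a small memory from acting as though it held a larger set.

## 4 THE MEMORY THRESHOLD

### 4.1 Gradient estimator

Algorithm 1 combines the circuit sweep of Abbas et al. (2023), amplified threshold tests (Aaronson, 2018) and random subsampling. The constant $\alpha=\alpha(\gamma)$ is fixed in Appendix B.1.

**Algorithm 1** Screening with stored copies

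**Require:** $k,\varepsilon,\gamma$. Set $m_+=\lceil(1+\gamma)\ln(d/k)/\kappa\rceil$ and $\pi_0=\alpha^2/(2k)$.

1. Mark each coordinate independently with probability $\pi_0$.
2. Collect $m_+$ copies. Attach an ancilla $|+\rangle$ to each, and apply $U^\dagger OU$ controlled on it.
3. Run $U$ on all copies in parallel. After each marked rotation $j$, measure the projector onto the event that the average of $Y\otimes P_j$ over the copies has magnitude at least $(1-\alpha)\varepsilon$. At the first acceptance, record $j$ and end the sweep.
4. Perform steps 1–3 a total of $\lceil(4/\pi_0)\ln(200k)\rceil$ times.
5. Estimate each recorded coordinate by PSR to error less than $\varepsilon/4$. **Return** those whose estimates have magnitude at least $3\varepsilon/4$.

### 4.2 Theoretical guarantees

**Theorem 1 (Sufficient memory).** *For every $\gamma\in(0,1)$ and all sufficiently large $d/k$, Algorithm 1 solves $(k,\varepsilon)$-screening for every circuit and input. It is a $(1+\gamma)q_\star$-qubit learner and uses $O_\gamma(k\log(2k)\log(d)/\varepsilon^2)$ copies.*

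**Theorem 2 (Necessary memory).** *For every $\gamma\in(0,1)$ and integer $b\ge1$ there is a constant $C$ with the following property. Put*
$$\Lambda=\frac{d}{kn},\qquad R=\min\{n^{1/3},\Lambda^{1/C}\},$$
*and suppose $R\ge C\varepsilon^{-2}\log_2(2d/k)$. Then there is an $n$-qubit VQC with $d$ parameters and $d\cdot\operatorname{poly}(n)$ gates, together with inputs $\rho_\varnothing$ and $(\rho_j)$, such that:*

- *On $\rho_\varnothing$ the loss is identically zero.*
- *On each $\rho_j$ we have $E(\boldsymbol 0)=0$ and $\min E=-\varepsilon$. The gradient at $\boldsymbol 0$ has exactly $k$ nonzero coordinates, all equal to $\varepsilon$.*

*Let $j$ be uniformly random. Every learner that uses at most $R^b$ copies and*
$$q\le(1-\gamma)\,\frac{n\ln\Lambda}{\kappa(\varepsilon)}$$
*qubits fails at each of the following tasks.*

1. *(Detection.) Its acceptance probabilities on $\rho_\varnothing$ and on $\rho_j$ differ by at most $0.01$.*
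2. *(Descent direction.) On $\rho_j$, it outputs a unit vector $\boldsymbol v$ with $|\langle\boldsymbol v,\boldsymbol g\rangle|\ge\|\boldsymbol g\|_2/R$ with probability at most $0.01$.*
3. *(Training.) On $\rho_j$, it outputs parameters with $E(\boldsymbol\theta)\le-\varepsilon/R$ with probability at most $0.01$.*

**Corollary 1 (Sharp threshold).** *For every $\gamma\in(0,1)$ and integer $b\ge1$ there is $C'$ such that the following holds whenever $d\ge n^{C'}$, $k\le n$ and $C'\varepsilon^{-2}\log_2(2d)\le n^{1/3}$. Screening takes $O_\gamma(k\log(2k)\log(d)/\varepsilon^2)$ copies with $(1+\gamma)q_\star$ qubits. In the worst case, it takes more than $n^b$ copies with $(1-\gamma)q_\star$ qubits.*

For constant $k$ and $\varepsilon$ and $d=n^{C'}$, crossing the threshold lowers the cost from $d^{\Omega(1)}$ to $O(\log d)$ copies. For smaller circuits with $d=n^{1+a}$, where $a>0$ is fixed, the same change in cost occurs. Theorems 1 and 2 then locate it within a factor arbitrarily close to $(1+a)/a$.

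### 4.3 Circuit cost and consequences

**Gates and workspace.** Suppose $U$ and $O$ together have $|U|$ elementary gates. A threshold test adds the values of $Y\otimes P_j$ to a counter, compares, and uncomputes. Algorithm 1 therefore uses $O(|U|+d\log m_+)$ gates per copy. Its whole workspace is $m_+(n+1)+O(\log m_+)$ qubits, and it needs no classical simulation of the circuit.

**Backpropagation.** The definition of backpropagation scaling in Abbas et al. (2023) allows a memory overhead of $O(\log d)$. Theorem 2 shows that this overhead is necessary in qubits, even for a gradient with one nonzero coordinate.

**Shadow tomography.** Estimating all $\operatorname{Tr}(\rho H_j)$ to error less than $\varepsilon/2$ solves the detection task. In the regime of Corollary 1, shadow tomography of $M$ observables from $n^b$ copies therefore needs $(1-\gamma)n\ln M/\kappa(\varepsilon)$ qubits. This has the order of the storage used by Grewal et al. (2026), whose protocol measures batches of $O(\varepsilon^{-2}\log M)$ copies.

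## 5 CONCLUSION

For unknown quantum inputs, gradient sparsity gives a logarithmic dependence on the number of parameters once the learner can store about $\ln(d/k)/\kappa(\varepsilon)$ input copies. When $d$ is large relative to $n$, no compression or reuse of qubits lowers this requirement to first order.

The lower bound is a worst-case statement about mixed quantum inputs, and its constant $C$ is large. It does not rule out gains on particular circuits or on classically specified data. Two questions remain open: the exact constant when $d$ is a small power of $n$, and the exact number of copies needed below the threshold.

## A STRUCTURAL PROOFS

### A.1 Proof of Lemma 1

Let $v_1,\dots,v_r$ be orthonormal eigenvectors with eigenvalues above $2\sqrt\eta$. View each as a $K\times D$ matrix. Put $V=[v_1\ \cdots\ v_r]$ and $Z=(V^\dagger V)^{1/2}$, an operator on $\mathbb C^r\otimes\mathbb C^D$. Then $\operatorname{rank}Z\le K$, and orthonormality gives $\operatorname{Tr}_DZ^2=I_r$.

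Write $\hat Q_u=I_r\otimes Q_u$. Since $Q_u^{\mathsf T}=\pm Q_u$, Hölder's inequality gives

$$\sum_i\langle v_i|\Omega_u\otimes Q_u|v_i\rangle\le\|V\hat Q_uV^\dagger\|_1=\|Z\hat Q_uZ\|_1\le\|Z^{1/2}\|_4^2\,\|Z^{1/2}\hat Q_uZ^{1/2}\|_2=\sqrt{r\operatorname{Tr}(Z\hat Q_uZ\hat Q_u)}.$$

Let $\bar Z=\operatorname{Tr}_DZ$. Split $Z$ into $\bar Z\otimes I/D$ and a part whose $D\times D$ blocks are traceless. The mixing property yields

$$\mathbb E_u\operatorname{Tr}(Z\hat Q_uZ\hat Q_u)\le\|\bar Z\|_2^2/D+\eta r.$$

The rank bound gives

$$\|\bar Z\|_2^2=\operatorname{Tr}[Z(\bar Z\otimes I)]\le\sqrt K\,\|Z(\bar Z\otimes I)\|_2=\sqrt K\,\|\bar Z\|_2,$$

so $\|\bar Z\|_2^2\le K$. Averaging over $u$ now gives $4\eta r^2\le r(K/D+\eta r)$, that is, $r\le K/(3\eta D)$. Replacing $\Omega_u$ by $-\Omega_u$ bounds the number of eigenvalues below $-2\sqrt\eta$. □

### A.2 Adding one register

Fix Hermitian contractions $\Omega(G,z)$ on $\mathcal M$, and define

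$$W_S=\mathbb E_G\sum_z\Omega(G,z)\otimes E^G_{z,S}.$$

The operator $W_S$ acts only on $\mathcal M\otimes\mathcal A_S$. For a subspace $\mathcal J$ of some registers, $\Pi_{\mathcal J}$ is its projector tensored with the identity elsewhere.

**Lemma 2.** *Let $S\subsetneq T$ and $\mathcal J\subseteq\mathcal M\otimes\mathcal A_S$. There are subspaces $\mathcal J'\subseteq\mathcal M\otimes\mathcal A_S$ and $\mathcal J_a\subseteq\mathcal M\otimes\mathcal A_{S\cup\{a\}}$, for $a\in T\setminus S$, with*
$$\dim\mathcal J'\le\Gamma\dim\mathcal J,\qquad\dim\mathcal J_a\le(\Gamma/D)\dim\mathcal J,$$
*such that every vector $v$ satisfies*
$$\|\Pi_{\mathcal J}(W_T-W_S)v\|\le\sum_{a\in T\setminus S}\big(\|\Pi_{\mathcal J_a}v\|+2\sqrt\eta\,\|\Pi_{\mathcal J'}v\|\big).$$

*Proof.* For $z'\in\{\pm1\}^{T\setminus S}$, define the Hermitian contraction

$$\Omega_S(G,z')=\sum_{z_S}\Omega(G,z_S,z')\otimes\bigotimes_{a\in S}\frac{I+z_ah_a^G}{2}.$$

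Let $\mathcal J'$ be the span of $\mathcal J$ and all the spaces $\Omega_S(G,z')\mathcal J$. Then $\dim\mathcal J'\le2^{s+m+1}\dim\mathcal J$. For $S'\supseteq S$, the operator $W_{S'}$ is a sum of terms $\Omega_S(G,z')\otimes(\text{an operator on }\mathcal A_{T\setminus S})$. Hence

$$\Pi_{\mathcal J}W_{S'}=\Pi_{\mathcal J}\,\Pi_{\mathcal J'}W_{S'}\Pi_{\mathcal J'}.\tag{5}$$

Add the elements of $T\setminus S$ one at a time. When $a$ is added to the current set $S'$,

$$\Pi_{\mathcal J'}(W_{S'\cup\{a\}}-W_{S'})\Pi_{\mathcal J'}=\mathbb E_G\,\Theta_G\otimes h_a^G,$$

where

$$\Theta_G=2^{-|T\setminus S'|}\sum_{z'}z'_a\;\Pi_{\mathcal J'}\Omega_S(G,z')\Pi_{\mathcal J'}\otimes\bigotimes_{a'\in S'\setminus S}\frac{I+z'_{a'}h^G_{a'}}{2}.$$

Each $\Theta_G$ is a Hermitian contraction on $\mathcal J'\otimes\mathcal A_{S'\setminus S}$.

Fix the key bits outside $I_a$. Then $u=G[I_a]$ is uniform and $h_a^G=Q_u$. As $u$ varies, each other $h^G_{a'}$ takes at most $2^{\ell'}$ values. By symplectic Gram–Schmidt, any $t$ Pauli strings can be conjugated by one Clifford unitary to act on at most $t$ qubits. Thus all the $\Theta_G$ with these fixed bits act on $\mathcal J'\otimes\mathcal B$, where $\mathcal B$ is a tensor factor of $\mathcal A_{S'\setminus S}$ of dimension at most $2^{m2^{\ell'}}$.

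Apply Lemma 1 to the contraction $X=\mathbb E_u\Theta_G\otimes Q_u$ on $(\mathcal J'\otimes\mathcal B)\otimes\mathcal A_a$. Its eigenvectors with eigenvalue above $2\sqrt\eta$ in magnitude span at most $\dim\mathcal J'\dim\mathcal B/(\eta D)$ dimensions. Expanding them in a basis of $\mathcal B$ shows that they lie in $\mathcal K\otimes\mathcal B$, for some $\mathcal K\subseteq\mathcal J'\otimes\mathcal A_a$ with

$$\dim\mathcal K\le\dim\mathcal J'\,(\dim\mathcal B)^2/(\eta D).$$

Let $\mathcal J_a$ be the span of these spaces $\mathcal K$ over the at most $2^s$ settings of the fixed bits. Its dimension is at most $(\Gamma/D)\dim\mathcal J$. For every setting,

$$\|Xv\|\le\|\Pi_{\mathcal J_a}v\|+2\sqrt\eta\,\|\Pi_{\mathcal J'}v\|.$$

Average over the settings, sum over $a$, and use (5). □

### A.3 Proof of Proposition 1

**Step 1: an eigenvalue inequality.** We show that for every choice of $\Omega$,

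$$\lambda_{\max}(W_T)\le\max_{S\subsetneq T}\lambda_{\max}(W_S)+\delta.\tag{6}$$

Suppose not. Let $v$ be a unit eigenvector of $W_T$ for $\mu=\lambda_{\max}(W_T)$. For each proper $S$, the Hermitian operator $\mathcal R_S=(\mu-W_S)^{-1}$ acts on $\mathcal M\otimes\mathcal A_S$ and has norm at most $1/\delta$. The eigenvalue equation reads $v=\mathcal R_S(W_T-W_S)v$. For $\mathcal J\subseteq\mathcal M\otimes\mathcal A_S$ we have $\Pi_{\mathcal J}\mathcal R_S=\Pi_{\mathcal J}\mathcal R_S\Pi_{\mathcal R_S\mathcal J}$, and so

$$\|\Pi_{\mathcal J}v\|\le\delta^{-1}\|\Pi_{\mathcal R_S\mathcal J}(W_T-W_S)v\|.\tag{7}$$

Let $\psi(i,t)$ be the supremum of $\|\Pi_{\mathcal J}v\|$ over $|S|=i$ and $\mathcal J\subseteq\mathcal M\otimes\mathcal A_S$ with $\dim\mathcal J\le K\Gamma^t/D^i$. Then $\psi(0,0)=1$, and $\psi\le1$ everywhere. Also $\psi(m,t)=0$ for $t\le2m$, because the dimension bound is then less than one.

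For $i<m$, inequality (7) and Lemma 2 applied to $\mathcal R_S\mathcal J$ give

$$\psi(i,t)\le\frac m\delta\Big(\psi(i+1,t+1)+2\sqrt\eta\,\psi(i,t+1)\Big).$$

Expand this recursion $2m$ times from $(0,0)$. Every path that reaches $i=m$ contributes zero. There are at most $2^{2m}$ other paths, and each collects the factor $2\sqrt\eta\le1$ at least $m$ times. Therefore

$$1\le(2m/\delta)^{2m}(2\sqrt\eta)^m=(8/9)^m,$$

a contradiction.

**Step 2: duality.** The left side of (3) equals

$$\max_\Omega\Big(\operatorname{Tr}[\omega W_T]-\sum_{S\subsetneq T}\operatorname{Tr}[\omega_SW_S]\Big).$$

The expression is affine in $\Omega$ and in $(\omega_S)$, and both range over compact convex sets. By the minimax theorem, its minimum over $(\omega_S)$ is

$$\max_\Omega\Big(\operatorname{Tr}[\omega W_T]-\max_{S\subsetneq T}\lambda_{\max}(W_S)\Big),$$

which is at most $\delta$ by (6). □

## B PROOFS OF THE MEMORY AND COPY BOUNDS

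### B.1 Proof of Theorem 1

Let $U_{\le j}$ be the circuit up to rotation $j$. Put $\tilde P_j=U_{\le j}^\dagger P_jU_{\le j}$ and $\tilde O=U^\dagger OU$. Then $g_j=\frac i2\operatorname{Tr}(\rho[\tilde P_j,\tilde O])$. After step 2, the $\pm1$-valued observable $Y\otimes\tilde P_j$ has mean $-g_j$ on each copy. Step 3 is equivalent to measuring the threshold projectors of these observables in sequence on that product state.

Let $\varepsilon'=(1-\alpha)\varepsilon$. By (1), $\kappa(\varepsilon)-\kappa(\varepsilon')\le\varepsilon^2(\kappa(1)-\kappa(1-\alpha))$. We can therefore fix $\alpha=\alpha(\gamma)\in(0,1/2)$ such that

$$\kappa(\varepsilon')-\alpha\varepsilon^2\ge(1-\gamma/4)\,\kappa(\varepsilon)\qquad\text{for all }\varepsilon\in(0,1].$$

Call coordinate $j$ *small* if $|g_j|\le\alpha\varepsilon$, and *large* if $|g_j|\ge\varepsilon$. Put $t=\operatorname{artanh}\varepsilon'$, so that $t\varepsilon'-\ln\cosh t=\kappa(\varepsilon')$. A random sign $x$ with mean at most $\alpha\varepsilon$ satisfies $\mathbb Ee^{tx}\le e^{\alpha\varepsilon^2}\cosh t$. On the undisturbed state, the test of a small coordinate thus accepts with probability at most

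$$2e^{-m_+(1-\gamma/4)\kappa}\le2(d/k)^{-1-\gamma/2}.$$

By Hoeffding's inequality, the test of a large coordinate rejects with probability at most $e^{-m_+\alpha^2\varepsilon^2/2}\le(d/k)^{-\alpha^2/2}$.

Fix a large $j$. At most $k/\alpha^2$ coordinates are not small. With probability at least $\pi_0/2$, the only marked one among them is $j$. Given this event, the expected sum of the acceptance probabilities of marked small coordinates is at most $(d/k)^{-\gamma/2}$. For large $d/k$, the quantum union bound shows that the sweep then records $j$ with probability at least $1/2$.

Each sweep therefore records $j$ with probability at least $\pi_0/4$. There are at most $k$ large coordinates, so all are recorded with probability at least $0.995$. Step 5 succeeds with probability $0.995$ using $O_\gamma(\log(2k)/\varepsilon^2)$ copies per recorded coordinate. The copy bound follows. Between arrivals, at most $(m_+-1)n\le(1+\gamma)q_\star$ qubits are stored. □

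### B.2 Parameters for Theorem 2

Implied constants below depend only on $\gamma$ and $b$, and $o(1)$ refers to $R\to\infty$. We have $R\ge C$ and $\Lambda\ge R^C$. Taking $C$ large therefore makes $R$ large, and makes any fixed positive power of $\Lambda$ exceed any fixed power of $R$. Set

$$N=\lfloor R^b\rfloor,\qquad m=\Big\lfloor\frac{(1-\gamma/2)\ln\Lambda}{\kappa}\Big\rfloor,\qquad B=\Lambda^{1-\gamma/4},\qquad w=2\lceil R\rceil.$$

The hypothesis gives $m\le R$ and $\log_2d_0\le R$. Also $m\to\infty$.

**Keys and labels.** Put $p=\lfloor\log_2R\rfloor$, $c=8b+19$ and $\ell_0=\lfloor\log_2n\rfloor-3p\ge0$. The key consists of $\ell_0$ common bits and an array with $cp$ rows and $4^c$ columns. A label $\tau$ selects one entry in each row. The set $I_\tau$ consists of the common bits followed by the selected entries. Thus

$$\ell=\ell_0+cp,\qquad s=\ell_0+cp\,4^c,$$

and we put $\ell'=\ell_0+p$. Each key is shared by exactly

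$$d_0/2^s\ge\Lambda/R^{O(1)}\ge2\Lambda^{1-\gamma/20}\tag{8}$$

indices $j$. The label $(y,\tau)$ occupies $O(R^2)=o(n)$ qubits. All qubits other than the label and the ancilla form the payload, so $\nu=(1-o(1))n$.

**Pauli family.** Draw $2^\ell$ independent uniform nonidentity Pauli strings $Q_u$. Each nonidentity Pauli string is an eigenvector of $X\mapsto\mathbb E_uQ_uXQ_u$. Its eigenvalue is an average of independent signs with mean $-1/(4^\nu-1)$. Hoeffding's inequality and a union bound over the $4^\nu-1$ strings show that some family is $\eta$-mixing with

$$\eta=3\sqrt{n/2^\ell}=\Theta(R^{-4b-8}).$$

Fix such a family. Then $\delta=3m\eta^{1/4}$ satisfies $N\delta=O(1/R)$ and $1/\delta\le R^{O(1)}$.

**Memory.** Since $m2^{\ell'}\le4n/R$, we have $\log_2\Gamma=o(n)$. Hence

$$m(\nu-2\log_2\Gamma)=(1-o(1))(1-\gamma/2)\,\frac{n\ln\Lambda}{\kappa}>q,$$

which is the dimension condition of Proposition 1.

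### B.3 Properties of the circuit

Each $H_j$ is a Hermitian unitary. The rotation generated by $Y\otimes H_j$ is an ancilla $Y$ rotation conjugated by controlled-$H_j$. The sign $\chi_j(y)$ is a parity of bits of $y$, and $\tau$ takes $R^{O(1)}$ values. So each rotation needs $\operatorname{poly}(n)$ gates.

Let $\operatorname{tr}$ be the normalized trace. For uniform $y$, the signs $(\chi_j(y))_j$ are uniform and $w$-wise independent. Therefore $\operatorname{tr}H_j=0$ and $\operatorname{tr}(H_iH_j)=\mathbf 1[i=j]$.

Turning on a single parameter with generator $Y\otimes H_i$ gives the loss $\sin\theta\cdot\operatorname{Tr}(\rho H_i)$. On $\rho_j$, the gradient at $\boldsymbol 0$ is thus $\varepsilon$ on the $k$ coordinates belonging to $j$ and zero elsewhere. The loss $-\varepsilon$ is attained at $\theta=-\pi/2$.

Flipping the first bit of the constant coefficient of $y$ changes the sign of every $H_j$. Combined with $Z$ on the ancilla, this flip preserves $\rho_\varnothing$ and every $Y\otimes H_j$, and it negates $O$. The loss on $\rho_\varnothing$ is therefore identically zero. On $\rho_j$ it equals $\varepsilon\operatorname{tr}(H_jO_{\boldsymbol\theta})$, where $O_{\boldsymbol\theta}=\langle0|U^\dagger OU|0\rangle$ is a contraction. In particular $\min E=-\varepsilon$.

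The $H_j$ are orthonormal, and the gradients for different $j$ are orthogonal. Bessel's inequality gives the following fact.

> **(★)** Any fixed output succeeds at task 2, or at task 3, for at most $R^2$ indices $j$.

### B.4 Truncated likelihoods and typical labels

For uniform $x\in\{\pm1\}^N$ and $S\subseteq[N]$ with $|S|\le m$, put

$$L_S(x)=\prod_{a\in S}(1+\varepsilon x_a),\qquad F_S=\min\{L_S,B\}.$$

Let $\varphi(t)=\ln\mathbb E(1+\varepsilon x_1)^{1+t}$. Then $\varphi(0)=0$, $\varphi'(0)=\kappa$, and $\varphi\ge0$ on $[0,1]$. Using $(1-\varepsilon)\ln^2(1-\varepsilon)\le\varepsilon^2$, for $t\in[0,1]$ we have

$$\varphi''(t)\le\mathbb E\big[(1+\varepsilon x_1)^{1+t}\ln^2(1+\varepsilon x_1)\big]\le\tfrac52\varepsilon^2\le5\kappa.$$

So $\varphi(t)\le\kappa t(1+3t)$. Taking $t=\gamma/24$ gives

$$\mathbb E(L_S-F_S)\le B^{-t}\,\mathbb EL_S^{1+t}\le\Lambda^{-\gamma^2/192}\le\delta.\tag{9}$$

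For nonempty $T\subseteq[N]$ with $|T|\le m$ and largest element $a$, and for $S\subseteq T$, define

$$f_T=F_{T\setminus\{a\}}\,(1+\varepsilon x_a),\qquad f_{T,S}=\mathbb E[f_T\mid x_S].$$

Both $f_{T,S}$ and $F_S$ lie between $0$ and $L_S$. By (9), both have mean at least $1-\delta$, while $\mathbb EL_S=1$. Hence

$$\mathbb E|f_{T,S}-F_S|\le2\delta.\tag{10}$$

Let $\mathcal F$ consist of all the functions $F_S$, $f_T$ and $|f_{T,S}-F_S|$. They take values in $[0,2B]$ and have mean at most one.

The labels $(y_a,\tau_a)_{a\le N}$ are independent and uniform under every hypothesis, because the $Q_u$ are traceless. Write $\chi_jz=(\chi_j(y_a)z_a)_a$. Call the label sequence *typical* if both of the following hold.

- **(T1)** $|I_{\tau_a}\cap I_{\tau_{a'}}|\le\ell'$ for all $a\ne a'$.
- **(T2)** $\big|\mathbb E_{j:G(j)=G}\,f(\chi_jz)-\mathbb Ef\big|\le\delta$ for all keys $G$, all $f\in\mathcal F$ and all $z\in\{\pm1\}^N$.

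Two labels agree in at least $p$ rows with probability at most $\binom{cp}{p}4^{-cp}\le2^{-cp}$. So (T1) fails with probability at most $N^22^{-cp}=o(1)$.

For (T2), the vectors $\chi_jz$ are uniform and $w$-wise independent as $j$ varies. Put $\Delta=d_0/(2^{s+1}B)$, which is at least $\Lambda^{\gamma/5}$ by (8). Apply (2) to the variables $f(\chi_jz)/(2B)$, whose sum has mean at most $\Delta$, with deviation $\delta\Delta$. One condition fails with probability at most

$$8\big(2w/(\delta^2\Delta)\big)^{w/2}\le8\Lambda^{-\gamma R/10}.$$

Each $f$ depends on at most $m$ coordinates. The number of distinct conditions is thus at most $3\cdot2^s(4N+4)^m\le3(8N+8)^R$. So the labels are typical with probability $1-o(1)$.

### B.5 Simulation of the learner

Fix a typical label sequence and a learner, padded to use exactly $N$ copies. Put $h_a^G=Q_{G[I_{\tau_a}]}$ and $x_a^j=\chi_j(y_a)h_a^{G(j)}$. The $a$th payload is $(I+\varepsilon x_a^j)^{\mathsf T}/D$ under hypothesis $j$, and $I/D$ under $\varnothing$.

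Let $x_a^j$ act on a reference register $\mathcal A_a$. For fixed $j$ these operators commute and square to the identity, so $f(x^j)$ is defined for any function $f$ on $\{\pm1\}^N$.

Let $\sigma_j^t$ and $\sigma_\varnothing^t$ be the joint states of the record and memory after $t$ copies.

**Lemma 3 (Simulation by fewer than $m$ copies).** *For each $t\le N$ there are positive semidefinite operators $\omega_S$ on the record, the memory and $\mathcal A_S$, indexed by $S\subseteq[t]$ with $|S|<m$. They are classical on the record, have total trace one, and do not depend on $j$. The operators*
$$\tilde\sigma_j^t=\sum_S\operatorname{Tr}_{\mathcal A}[\omega_SF_S(x^j)],\qquad\tilde\sigma_\varnothing^t=\sum_S\operatorname{Tr}_{\mathcal A}\omega_S$$
*satisfy $\mathbb E_j\|\sigma_j^t-\tilde\sigma_j^t\|_1\le5t\delta$ and $\|\sigma_\varnothing^t-\tilde\sigma_\varnothing^t\|_1\le t\delta$.*

*Proof.* For $t=0$, take the initial state with $S=\emptyset$. Assume the claim for $t-1$.

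**Step 1: receive a copy.** Tensor each $\omega_S$ with a maximally entangled state of the new payload and $\mathcal A_t$. Apply the learner's instrument, and call the result $\omega'_T$, where $T=S\cup\{t\}$. The total trace is still one.

Applying the instrument to $\tilde\sigma_j^{t-1}$ and the true payload gives exactly

$$\sum_T\operatorname{Tr}_{\mathcal A}[\omega'_Tf_T(x^j)].$$

Under $\varnothing$ it gives $\sum_T\operatorname{Tr}_{\mathcal A}\omega'_T$. Channels contract trace distance, so the earlier errors do not grow.

**Step 2: forget a register.** Leave the terms with $|T|<m$ unchanged, noting that $f_T=f_{T,T}$. For $|T|=m$, apply Proposition 1 to each record block of $\omega'_T$, scaled by its trace. This is allowed by (T1) and Appendix B.2. We obtain operators $\omega_{T,S}$ for $S\subsetneq T$ with the same total trace. For all $S\subseteq T$,

$$f_{T,S}(x^j)=\sum_zf_T(\chi_jz)\,E^{G(j)}_{z,S}.$$

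By (T2), the nonnegative coefficient $f_T(\chi_jz)$ averages to at most $2$ over the indices $j$ with any given key. The key $G(j)$ is uniform. Hence (3) gives

$$\mathbb E_j\Big\|\operatorname{Tr}_{\mathcal A}[\omega'_Tf_T(x^j)]-\sum_{S\subsetneq T}\operatorname{Tr}_{\mathcal A}[\omega_{T,S}f_{T,S}(x^j)]\Big\|_1\le2\delta\operatorname{Tr}\omega'_T.$$

Since $\sum_zE^G_{z,S}=I$, the corresponding error under $\varnothing$ is at most $\delta\operatorname{Tr}\omega'_T$. Now trace out $\mathcal A_{T\setminus S}$ from each $\omega_{T,S}$.

**Step 3: restore the truncation.** Every term now has the form $\operatorname{Tr}_{\mathcal A}[\omega f_{T,S}(x^j)]$ with $\omega\ge0$ and $|S|<m$. Replacing $f_{T,S}$ by $F_S$ changes it in trace norm by at most $\operatorname{Tr}[\omega\,|f_{T,S}-F_S|(x^j)]$. For a fixed key, all the $x_a^j$ share an eigenbasis. So (10) and (T2) give

$$\mathbb E_j|f_{T,S}-F_S|(x^j)\le3\delta I.$$

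This step costs at most $3\delta$ in total, and nothing under $\varnothing$. Collecting the terms with the same $S$ completes the induction. □

### B.6 Proof of Theorem 2 and Corollary 1

Appendix B.3 proved the claims about the circuit. For the three tasks, fix typical labels and apply Lemma 3 at $t=N$.

**Detection.** By (9) and (T2), $\mathbb E_jF_S(x^j)$ is within $2\delta$ of the identity in operator norm. Hence $\|\mathbb E_j\tilde\sigma^N_j-\tilde\sigma^N_\varnothing\|_1\le2\delta$, and

$$\|\mathbb E_j\sigma_j^N-\sigma_\varnothing^N\|_1\le(6N+2)\delta=o(1).$$

**Descent direction and training.** Since $0\le F_S\le B$, we have $0\le\tilde\sigma_j^N\le B\tilde\sigma_\varnothing^N$. By (★), each record succeeds for at most $R^2$ indices. The average success probability is therefore at most

$$5N\delta+BR^2/d_0\le5N\delta+R^2\Lambda^{-\gamma/4}=o(1).$$

Atypical labels add $o(1)$ to each bound. For $C$ large enough, all three quantities are at most $0.01$. This proves Theorem 2. □

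**Corollary 1.** The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $\gamma/2$ and $3b$. For large $C'$ we have $R=n^{1/3}$ and $\ln\Lambda\ge(1-\gamma/2)\ln(d/k)$. The theorem then covers $n^b$ copies and $(1-\gamma)q_\star$ qubits. With probability at least $0.99$, a screening algorithm returns the empty set on $\rho_\varnothing$ and a nonempty set on each $\rho_j$. This contradicts the detection bound. □
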